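# Fisher Rank, Invariance, and Capacity of Rectified Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Poggio, Rakhlin and Stokes proposed to explain the generalization of deep rectified networks through invariants of the Fisher-Rao metric. We carry out this program for binary classification in their architecture. A parameter and its Fisher matrix have two invariants, the Fisher-Rao norm and the rank. The norm does not control generalization. We prove that the rank $r$, measured on a finite sample, does. Networks of Fisher rank at most $r$ shatter $O(r^4\log r)$ points, whatever their width, depth, input dimension and weights. No genericity of the parameters or the data is assumed. At every fixed depth we determine the capacity up to logarithms: it is $r^{3/2}$ with one hidden layer and $r^2$ with two or more. With unbounded depth it is at least of order $r^3$. The resulting generalization bounds can be evaluated from the training set and unlabeled inputs. The lower bounds rule out any distribution-free guarantee in which the sample size is linear in an effective dimension of the Fisher matrix.

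## 1 Introduction

A network large enough to fit random labels may still predict well, so its size says little about its complexity. Norms of the weights give valid bounds [5, 17], but they depend on the coordinates in which the network is written. The same is true of Hessian measures of flatness [9]. Liang, Poggio, Rakhlin and Stokes [14] argued that complexity should instead be read from the Fisher-Rao geometry of the model. Their proposal leaves two questions: (1) Does any invariant of the Fisher metric at the trained parameter control the generalization of deep rectified networks? (2) If so, how many samples does it require?

The candidate of [14] is the Fisher-Rao norm. It yields a bound for deep linear networks, but the bound for rectified networks contains an uncontrolled approximation term. This is unavoidable. The norm is a multiple of the $L^2$ norm of the output, and so takes the same value on all networks of a given depth with outputs $\pm1$.

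The other invariant is the rank of the Fisher matrix. It has been studied as the batch functional dimension [12], the local dimension [8] and the model rank [20]. Bona-Pellissier, Malgouyres and Bachoc [8] present evidence that training favors small rank, and raise the possibility of a generalization bound based on it. Zhang et al. [20] use the rank to predict the number of samples needed to recover a target. Its smoothed version is MacKay's effective dimension [15].

Existing bounds in this direction use more than the Fisher matrix at one point. Those of [1, 16] hold in a neighborhood of a fixed parameter under regularity assumptions. The bound of [21] goes through the stability of a least-squares procedure. The bounds of [2, 13, 18] use the compressibility or spectra of individual layers together with the size of the weights, and accumulate over the layers.

We answer the first question affirmatively, and the second up to logarithms at each fixed depth. Ignoring logarithmic factors, networks of Fisher rank $r$ shatter the following numbers of points.

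| Hidden layers | Lower bound | Upper bound |
|---|---|---|
| $1$ | $r^{3/2}$ | $r^{3/2}$ |
| any fixed $L\ge2$ | $r^2$ | $r^2$ |
| unrestricted | $r^3$ | $r^4$ |

To our knowledge, these are the first bounds for arbitrary deep rectified networks in terms of the Fisher rank on the sample alone. The last row does not follow from counting parameters, since the rank does not bound the number of layers. The first row has an exponent that neither the local dimension $r$ nor the parameter count $r^2$ of a compressed network would suggest.

Our starting point is the structural lemma of [14]. In Section 2 we deduce from it that every layer sits inside the tangent space of the model, up to an unknown scale at each input. Section 3 identifies the invariants and explains the main arguments. Section 4 states the capacity and generalization theorems. Proofs are in the appendix.

## 2 Geometry of the Tangent Space

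**Definition 1.** A network with $L\ge1$ hidden layers and widths $k_0=p,k_1,\dots,k_L,k_{L+1}=1$ has parameter $\theta=(W^0,\dots,W^L)$, with $W^t\in\mathbb R^{k_t\times k_{t+1}}$. With $\sigma(z)=\max\{z,0\}$, it computes
$$O^0(x)=x^T,\qquad N^{t+1}=O^tW^t,\qquad O^t=\sigma(N^t)\ \ (1\le t\le L),\qquad f_\theta=N^{L+1}.$$

This is the fully connected, bias-free architecture of [14] with one linear output. Biases can be represented by a constant input coordinate and a constant unit in each layer. Derivatives are computed by back-propagation with $\sigma'(0)=0$. Products of vectors in $\mathbb R^n$ are coordinatewise, and $c,C$ denote positive universal constants.

**Definition 2.** On inputs $x_1,\dots,x_n$, the Fisher matrix is
$$\mathbf I(\theta)=\frac1n\sum_{i=1}^n\nabla_\theta f_\theta(x_i)\,\nabla_\theta f_\theta(x_i)^T .$$
The *tangent space* $V\subseteq\mathbb R^n$ is spanned by the vectors $(\partial f_\theta(x_i)/\partial W^t_{\nu j})_{i\le n}$. The *Fisher rank* is $\operatorname{rank}\mathbf I(\theta)=\dim V$.

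This is the Fisher information of the model $Y\mid X\sim\mathcal N(f_\theta(X),1)$. The logistic model puts positive weights on the summands and has the same rank.

Write $b^{t+1}=\partial f_\theta/\partial N^{t+1}$ for the backward signal, so that $\partial f_\theta/\partial W^t_{\nu j}=O^t_\nu b^{t+1}_j$. The structural lemma [14, Lemma 2.1] says that
$$\langle b^{t+1}(x),N^{t+1}(x)\rangle=f_\theta(x),\qquad 0\le t\le L. \tag{2.1}$$
Thus some gradient passes through every layer at every input where the output is nonzero.

**Lemma 2.1 (Layers in the Tangent Space).** *Let $S=\{i:f_\theta(x_i)\ne0\}$ and $0\le t\le L$. Then $O^t(x_i)\neq0$ for $i\in S$. Moreover, there is $\beta_t\in\mathbb R^n$, with no zero coordinate in $S$, such that $(\beta_t(i)O^t_\nu(x_i))_{i\le n}\in V$ for every unit $\nu$ of layer $t$.*

**Corollary 2.1 (Width Reduction).** *If the Fisher rank is at most $r$, then $Z=\operatorname{span}\{x_i:i\in S\}$ has dimension at most $r$. On $S$, the network agrees with one of the same depth that has at most $r$ units per hidden layer and first-layer weight vectors in $Z$.*

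**Remark 2.1.** Identity (2.1) is essential. Suppose biases are free parameters, so that it fails. Label distinct points on a circle arbitrarily. For each negative point take a unit $h_j$ that equals $2$ there and is inactive at the other points. Then $2\sigma(1-\sum_jh_j)-1$ fits the labels, and its gradient takes at most two values. To apply our results to a network with biases, one must write it as in Definition 1 and include the incoming weights of the constant units in the Fisher matrix.

## 3 Fisher Rank and Invariance

### 3.1 The two invariants

The Fisher-Rao norm of [14] is given by
$$\|\theta\|_{\rm fr}^2=\langle\theta,\mathbf I(\theta)\theta\rangle=\frac{(L+1)^2}{n}\sum_{i=1}^nf_\theta(x_i)^2.$$
It is preserved by linear changes of coordinates. The rank is preserved by all smooth changes of coordinates. There are no further invariants of the pair $(\theta,\mathbf I(\theta))$.

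**Proposition 3.1 (Completeness).** *Let $\theta,\theta'\in\mathbb R^d$ be nonzero and let $\mathbf I,\mathbf I'$ be positive semidefinite. There is an invertible $A$ with $\theta'=A\theta$ and $\mathbf I'=A^{-T}\mathbf IA^{-1}$ if and only if $\operatorname{rank}\mathbf I=\operatorname{rank}\mathbf I'$ and $\langle\theta,\mathbf I\theta\rangle=\langle\theta',\mathbf I'\theta'\rangle$.*

Call a function of $(\theta,\mathbf I(\theta))$ an *invariant measure* if it is unchanged by linear changes of coordinates and by appending unused coordinates. For $\theta\ne0$, every invariant measure is a function of the Fisher-Rao norm and the Fisher rank.

### 3.2 From rank to capacity

**Removing the depth.** Lemma 2.1 attaches to each input a vector $\rho_i\in\mathbb R^r$, of which every layer is a linear image up to scale. The vector is unknown, and the scale changes from layer to layer. However, the ratio of two units in a layer imposes a linear constraint on $\rho_i$ that does not involve the scale. This constraint is encoded by an antisymmetric $r\times r$ matrix, the same for all inputs. Hence at most $\binom r2$ pairs of units imply the constraints of all the others. We recover the sign of the output by evaluating only these pairs.

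**One hidden layer.** Here the tangent space contains the product $PU$, where $P$ is spanned by the activation patterns and $U$ consists of the linear functions on the sample. Listing $r$ patterns would cost about $r^2$ bits. An argument of Flanders [10] on spaces of matrices of bounded rank reduces the problem to $\sqrt r$ patterns and $\sqrt r$ other vectors of $P$. The main work is to locate $P$ inside a space of dimension $2r$ at a cost of about $r^{3/2}$. We show that whenever a pattern is expensive to describe, a bounded potential can be raised by a corresponding amount.

## 4 Capacity Control and Generalization

### 4.1 Capacity

**Definition 3.** A set $\mathcal C\subseteq\{\pm1\}^n$ is a *sign cover* of a family of networks on $x_1,\dots,x_n$ if for each $\theta$ in the family some $y\in\mathcal C$ satisfies $y_if_\theta(x_i)\ge0$ for all $i$.

**Theorem 4.1 (Upper Bounds).** *Let $1\le r\le n$, and let $x_1,\dots,x_n$ be arbitrary inputs in any dimension. Consider the networks of arbitrary widths whose Fisher rank on these inputs is at most $r$.*

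*(a) Those of all depths together have a sign cover with $\log|\mathcal C|\le Cr^3(r\log 2r+\log 2n)$.*

*(b) Those with $L$ hidden layers have a sign cover with $\log|\mathcal C|\le CL^2r^2\log(2Ln)$.*

*(c) Those with one hidden layer have a sign cover with $\log|\mathcal C|\le Cr^{3/2}\log(2r)\log(2n)$.*

**Theorem 4.2 (Lower Bounds).** *Let $q\ge1$ be an integer.*

*(a) There are $q^3$ inputs on which every $\pm1$ labeling is the exact output of a network with one hidden layer and Fisher rank at most $3q^2$.*

*(b) Let $L\ge2$ and $T=\max\{1,\min\{q,L-2\}\}$. There are $q^2T$ inputs on which every $\pm1$ labeling is the exact output of a network with $L$ hidden layers and Fisher rank at most $14q$.*

No pre-activation vanishes in these constructions, so they do not depend on the convention for $\sigma'(0)$.

Let $\operatorname{cap}_L(r)$ be the largest $n$ for which some $n$ inputs have the following property: for every $y\in\{\pm1\}^n$, a network with $L$ hidden layers and Fisher rank at most $r$ satisfies $y_if_\theta(x_i)>0$ for all $i$. A sign cover on such inputs has $2^n$ elements, so the two theorems give the following.

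**Corollary 4.1 (Capacity of Fisher Rank).** *For $r\ge14$ and $L\ge2$,*
$$cr^{3/2}\le\operatorname{cap}_1(r)\le Cr^{3/2}\log^2r,$$
$$cr^2\min\{L,r\}\le\operatorname{cap}_L(r)\le Cr^2\min\{L,r\}^2\log r .$$

### 4.2 Generalization

Put $D_1(r)=r^{3/2}$ and $D_L(r)=r^2\min\{L,r\}^2$ for $L\ge2$. In all cases $D_L(r)\le r^4$.

**Theorem 4.3 (Deep Rectified Networks).** *Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from any distribution on $\mathbb R^p\times\{\pm1\}$. Let a network $\theta$, including its depth and widths, be chosen from the sample by any rule. Draw fresh unlabeled inputs $X_{n+1},\dots,X_{2n}$. Let $r$ be the Fisher rank on all $2n$ inputs, replaced by $1$ if it is zero. With probability at least $1-\delta$,*
$$\mathbb P\big(Yf_\theta(X)<0\big)\le\hat e+C\sqrt{\hat e\,\Gamma}+C\Gamma,\qquad \Gamma=\frac{D_L(r)\log^2(2n)+\log(1/\delta)}{n},$$
*where $\hat e$ is the fraction of training points with $Y_if_\theta(X_i)\le0$.*

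To count zero outputs as test errors, add $\mathbb P(f_\theta(X)=0)$. This term can be estimated from the same unlabeled inputs.

**Remark 4.1 (Optimality).** Let $X$ be uniform on the $m$ inputs of Theorem 4.2, let $r$ be the corresponding rank bound, and let $n\le m/2$. Take $Y=1$, and choose the network that outputs $1$ on the training inputs and $-1$ on the others. It has training error zero and test error at least $1/2$. On every sample its Fisher-Rao norm is $L+1$ and its rank is at most $r$. Controlling both invariants therefore still requires $n\gtrsim r^{3/2}$ for $L=1$ and $n\gtrsim r^2$ for $L\geq2$. In this sense the exponents of Theorem 4.3 are optimal among invariant measures at fixed depth.

The obstruction applies to every algorithm. If the labels of the $m$ inputs are chosen at random, any learner has expected error at least $1/4$, although the target has Fisher rank at most $r$.

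**Remark 4.2 (Effective Dimension).** For every $\lambda>0$, the effective dimension $d_{\rm eff}=\operatorname{tr}[\mathbf I(\mathbf I+\lambda)^{-1}]$ is at most the rank. By Remark 4.1, no distribution-free bound of the form $\sqrt{d_{\rm eff}/n}\cdot\operatorname{polylog}(n)$ holds for all networks, even with one hidden layer. In that example the weights are bounded by $2$, and the rank is constant in a neighborhood of the parameter.

At fixed depth, the small eigenvalues of the Fisher matrix need not vanish exactly.

**Proposition 4.1 (Numerical Rank).** *Let $B\ge1$ bound every $\|W^t\|_F$ and every $\|x_i\|$, and let $1\le r\le n$. Suppose that at most $r$ eigenvalues of $\mathbf I(\theta)$ exceed*
$$\lambda=n^{-4}(6rB^2)^{-2(L+2)}.$$
*Then a member of the cover constructed for Theorem 4.1(b) agrees with the sign of $f_\theta$ at every input where $|f_\theta(x_i)|\ge1$.*

## 5 Further Discussion

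The invariance principle of [14] does lead to a generalization theory for deep rectified networks, and the structural lemma of that paper is what makes this possible. The controlling quantity is the rank of the metric. Unlike in linear models, the sample size is a power of the rank strictly larger than one.

Several questions remain. When the depth grows with $r$, the bounds of Corollary 4.1 differ by a factor $\min\{L,r\}$ in addition to the logarithm. Proposition 4.1 extends only the fixed-depth quadratic bound to numerical rank, and its threshold is small. Finally, the bounds are informative only when the rank is well below the sample size. We have not shown that any training algorithm reaches that regime.

## A Proofs

We use three standard counting results.

* **(F1)** Any $k$ polynomials of degree at most $\Delta\geq1$ in $M$ real variables realize at most $(22\Delta k)^M$ sign vectors in $\{-,0,+\}^k$ [11, 19].
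* **(F2)** A fixed ReLU architecture with $M$ parameters and $\ell$ layers realizes at most $(4en\ell)^{M\ell}$ vectors $(\mathbf 1[f(x_i)>0])_{i\le n}$ [6].
* **(F3)** As $u$ ranges over a $d$-dimensional subspace of $\mathbb R^n$, the vector $\mathbf 1[u>0]$ takes at most $(n+1)^d$ values (the Sauer-Shelah lemma).

### A.1 Structure and invariance

**Proof of Lemma 2.1.** For $i\in S$, identity (2.1) gives $b^{t+1}(x_i)\ne0$ and $N^{t+1}(x_i)\ne0$. Hence $O^t(x_i)\ne0$. Choose $\xi$ orthogonal to none of the vectors $b^{t+1}(x_i)$, $i\in S$, and set $\beta_t(i)=\langle\xi,b^{t+1}(x_i)\rangle$. Then $\beta_tO^t_\nu=\sum_j\xi_j\,\partial f_\theta/\partial W^t_{\nu j}\in V$. ∎

**Proof of Corollary 2.1.** Multiplication by $\beta_t$ is invertible on $\mathbb R^S$. So the units of layer $t$, restricted to $S$, span a space of dimension at most $r$. For $t=0$ this says $\dim Z\le r$. Project the first-layer weights onto $Z$. In each hidden layer keep a set of units forming a basis on $S$, and express the next pre-activations in that basis. ∎

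**Proof of Proposition 3.1.** Necessity is clear. For sufficiency, let $r=\operatorname{rank}\mathbf I$ and $\gamma=\langle\theta,\mathbf I\theta\rangle^{1/2}$. Choose a basis in which $e_1,\dots,e_r$ are $\mathbf I$-orthonormal and the other vectors span $\ker\mathbf I$. If $\gamma>0$, we may take $e_1=\theta/\gamma$. If $\gamma=0$, then $\theta\in\ker\mathbf I$ and we may take $e_{r+1}=\theta$. In this basis the pair depends only on $r$ and $\gamma$. ∎

### A.2 Deep networks

**Proof of Theorem 4.1(b).** The space $Z$ is spanned by at most $r$ inputs, so it has at most $(n+1)^r$ possible values. For each of them, the narrow networks of Corollary 2.1 belong to one architecture with at most $Lr^2+r$ parameters. Take all their sign vectors, assigning $-1$ to zero outputs, and apply (F2). ∎

**Proof of Theorem 4.1(a).** Fix a network of rank at most $r$. We construct a short program that computes the sign of $f_\theta(x_i)$ for all $i\in S$, and then count the outputs of such programs.

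*Step 1: selecting pairs of units.* Take $r$ vectors spanning $V$, and let $\rho_i\in\mathbb R^r$ list their $i$-th coordinates. By Lemma 2.1, each unit $\nu$ of a hidden layer $t$ has a vector $c_\nu\in\mathbb R^r$ with
$$\langle c_\nu,\rho_i\rangle=\beta_t(i)O^t_\nu(x_i).$$
For $1\le t\le L$ and a unit $\nu$ of layer $t+1$, put
$$a_t=\sum_\mu c_\mu,\qquad v_\nu=\sum_\mu W^t_{\mu\nu}c_\mu,$$
where $\mu$ runs over layer $t$. For two units of the same hidden layer $t$, define the antisymmetric matrix $\omega_{\mu\nu}=c_\nu c_\mu^T-c_\mu c_\nu^T$. Then
$$\omega_{\mu\nu}\rho_i=\beta_t(i)\big(O^t_\mu(x_i)c_\nu-O^t_\nu(x_i)c_\mu\big). \tag{A.1}$$
Go through all such pairs in order of increasing layer. Keep a pair if its matrix is outside the span of those already kept. The number $m$ of kept pairs is at most $\binom r2$.

*Step 2: recovering pre-activations.* Let $i\in S$ and $1\le t\le L$. Let $\Pi$ be positive semidefinite. Suppose its range contains $\rho_i$ and is orthogonal to $\omega\rho_i$ for every kept $\omega$ from layers $1,\dots,t$. We claim that there is $\gamma>0$ with
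$$a_t^T\Pi v_\nu=\gamma N^{t+1}_\nu(x_i)\quad\text{for every unit $\nu$ of layer $t+1$}. \tag{A.2}$$

Let $z$ be in the range of $\Pi$. By the selection rule, $z^T\omega_{\mu\nu}\rho_i=0$ for all pairs of layer $t$, kept or not. By (A.1), all $2\times2$ minors formed from $(\langle c_\mu,z\rangle)_\mu$ and $O^t(x_i)$ vanish. Since $O^t(x_i)\ne0$, we get
$$(\langle c_\mu,z\rangle)_\mu=\kappa(z)\,O^t(x_i)$$
for a linear functional $\kappa$ on the range of $\Pi$. This functional is nonzero, because $\kappa(\rho_i)=\beta_t(i)$.

Write $\Pi=\sum_kz_kz_k^T$ with the $z_k$ spanning its range. Then (A.2) holds with
$$\gamma=\Big(\sum_k\kappa(z_k)^2\Big)\sum_\mu O^t_\mu(x_i).$$
This is positive because $O^t(x_i)$ is nonnegative and nonzero.

*Step 3: the program.* On input $x$, start with $\Pi$ equal to the $r\times r$ identity matrix. Process the kept pairs in order. For a pair $(\mu,\nu)$ of layer $t$, do the following.

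1. If $t=1$, set $\tilde N_\mu=\langle w_\mu,x\rangle$, where $w_\mu$ is the weight vector of $\mu$ projected onto $Z$. If $t>1$, set $\tilde N_\mu=a_{t-1}^T\Pi v_\mu$. Define $\tilde N_\nu$ likewise.
2. Set $\ell=\sigma(\tilde N_\mu)c_\nu-\sigma(\tilde N_\nu)c_\mu$.
3. If $\ell^T\Pi\ell>0$, replace $\Pi$ by $(\ell^T\Pi\ell)\Pi-\Pi\ell\ell^T\Pi$.

At the end, output $+1$ if $a_L^T\Pi v_{\rm out}>0$ and $-1$ otherwise. Here $v_{\rm out}$ is the vector of the output unit.

Instruction 3 keeps $\Pi$ positive semidefinite and intersects its range with $\ell^\perp$. When no replacement occurs, the range already lies in $\ell^\perp$.

Let $x=x_i$ with $i\in S$. We show by induction that the range of $\Pi$ is the orthogonal complement of the vectors $\omega\rho_i$ of the pairs processed so far. This complement contains $\rho_i$, by antisymmetry. So $\tilde N_\mu$ and $\tilde N_\nu$ are the true pre-activations times a common positive factor, directly if $t=1$ and by (A.2) otherwise. By (A.1), $\ell$ is a nonzero scalar times $\omega_{\mu\nu}\rho_i$, which completes the induction. A last application of (A.2) shows that the output is the sign of $f_\theta(x_i)$.

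*Step 4: counting.* Fix $Z$, the number $m$, and the number of kept pairs in the first layer. Regard all vectors used by the program as free variables. There are at most $5rm+2r\le3r^3$ real variables.

Whatever their values, each replacement lowers the rank of $\Pi$. So at most $r$ replacements occur on any input. Define the history of a run to be the list of steps at which replacements occurred, together with the truth values of $\tilde N_\mu>0$ and $\tilde N_\nu>0$ at those steps. There are at most $(4m+1)^r$ histories.

Given the input and a history of length $k$, the matrix $\Pi$ is a fixed polynomial in the variables. Its degree is at most $d_k$, where $d_0=0$ and $d_{k+1}=4d_k+6$. Thus $d_k=2(4^k-1)$. The tests at any step involve only $\tilde N_\mu$, $\tilde N_\nu$ and the four possible forms of $\ell^T\Pi\ell$.

All $n$ outputs are therefore determined by the signs of at most $n(4m+1)^r(6m+1)$ polynomials of degree at most $6\cdot4^r$. By (F1), the logarithm of the number of output vectors is at most $Cr^3(r\log2r+\log2n)$. The discrete choices add only $Cr\log 2n$. ∎

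### A.3 One hidden layer

**Proof of Theorem 4.1(c).** Let $s=\lceil\sqrt r\,\rceil$. For subspaces $A,A'\subseteq\mathbb R^n$, write $AA'$ for the span of the coordinatewise products of their elements.

We describe the output vector by a bit string and a list of real parameters. The string determines a polynomial map, whose value at the parameters is the output vector. We will use $O(r^{3/2}\log2n)$ bits, $O(r^{3/2})$ parameters, and degree $(2n)^{O(\log2r)}$. The theorem then follows from (F1).

A subspace is described by a polynomial matrix whose columns span it at the true parameter values. Sums and products of described subspaces are described in the obvious way. For orthogonal complements we use the characteristic polynomial, as in [7]. If a matrix $A$ has rank $k$, let $\lambda_1,\dots,\lambda_k$ be the nonzero eigenvalues of $AA^T$. Then
$$\prod_{j=1}^k(\lambda_j\mathrm{Id}-AA^T)=\sum_{j=0}^k(-1)^je_{k-j}\,(AA^T)^j,$$
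where $e_j$ is the sum of the principal $j\times j$ minors of $AA^T$ and $e_0=1$. The columns of this $n\times n$ matrix span the complement of the column space of $A$. A complement thus costs $O(\log2n)$ bits, to name $k$, and multiplies the degree by at most $2n$. Intersections reduce to sums and complements.

*Step 1: setup.* Name $Z$. Discard the inputs that are zero or lie outside $Z$, since $f_\theta$ vanishes there. All vectors below are restricted to the remaining indices.

Let $U=\{(\langle w,x_i\rangle)_i:w\in\mathbb R^p\}$, so that $\dim U\le r$. Let $P$ be the span of the patterns $(\mathbf 1[\langle w_j,x_i\rangle>0])_i$ of the units with nonzero output weight. Differentiating in the first-layer weights gives $PU\subseteq V$. Hence
$$f_\theta\in PU,\qquad\dim PU\le r.$$
Since $U$ contains a vector with no zero coordinate, $\dim P\le r$. Fix a basis $h_1,\dots,h_m$ of $P$ consisting of patterns. By (F3), the restriction of a pattern to a known index set $F$ can be named with $O(\dim(U|_F)\log2n)$ bits.

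If $\dim U\le2s$, name every $h_j$ and give the coordinates of $f_\theta$ in $PU$. This is within the budget. Otherwise choose $u_1,\dots,u_{2s}\in U$, with span $E$, such that:

* **(G1)** $\dim(E|_F)=\min\{2s,\dim(U|_F)\}$ for every index set $F$.
* **(G2)** For every $l\le s$ and every space $P'$ spanned by $0/1$ vectors, $\dim(P'u_1+\dots+P'u_l)$ is maximal among all $l$-tuples in $U$.

These are finitely many generic conditions. The choice can therefore be fixed in advance for each $Z$.

*Step 2: reduction to locating $P$.* Let $Y_l=Pu_1+\dots+Pu_l$, with $Y_0=0$. Since $\dim Y_s\le r$, some $l<s$ has $k:=\dim Y_{l+1}-\dim Y_l\le s$. For $u\in U$, let $M_u$ be the map $h\mapsto hu+Y_l$ on $P$. By (G2), $M=M_{u_{l+1}}$ has the largest rank among these maps, namely $k$.

Following Flanders [10], we claim that $M_u(\ker M)\subseteq\operatorname{im}M$ for all $u$. Suppose instead that $h\in\ker M$ and $M_uh\notin\operatorname{im}M$. Choose $g_1,\dots,g_k$ with independent images under $M$. For small $\varepsilon\ne0$, the images of $g_1,\dots,g_k,h/\varepsilon$ under $M+\varepsilon M_u$ are independent. This contradicts maximality.

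Thus $(\ker M)U\subseteq Y_s$. Some $k$ of the $h_j$ span $P$ modulo $\ker M$, and so
$$f_\theta=\sum_{l=1}^sp_lu_l+\sum_{j\in J}h_jv_j,\qquad p_l\in P,\quad v_j\in U,\quad|J|\le s. \tag{A.3}$$
The second sum costs $O(sr\log2n)$ bits and at most $sr$ parameters. For the first, it suffices to describe at most $2r$ vectors whose span contains $P$. The $p_l$ then cost at most $2sr$ parameters.

*Step 3: a potential.* For subspaces $K\subseteq PU$ and $G\subseteq E$, let $F(G)$ be the set of indices at which all of $G$ vanishes. Define
$$Q(K,G)=\{h:\ h|_{F(G)}=0,\ hG\subseteq K\},\qquad\Phi(K,G)=\dim Q(K,G)+\dim(K|_{F(G)}).$$
Equivalently, $Q(K,G)=(GK^\perp+\mathbb R^{F(G)})^\perp$, where $\mathbb R^F$ denotes the vectors supported on $F$. Clearly $\Phi$ is nondecreasing in $K$. We claim that
$$\Phi(K,G)\le r, \tag{A.4}$$
and that for $G'\subseteq G$, with $Q=Q(K,G)$ and $Q'=Q(K,G')$,
$$\dim\big(Q'/(Q\cap Q')\big)\le\Phi(K,G')-\Phi(K,G). \tag{A.5}$$

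Write $F=F(G)$ and $F'=F(G')$, so that $F\subseteq F'$. Take $u\in G$ with no zero outside $F$. Multiplication by $u$ embeds $Q$ in the kernel of the restriction map $K\to K|_F$. This proves (A.4).

Multiplication by $u$ also embeds $Q|_{F'}$ in the kernel of $K|_{F'}\to K|_F$. Moreover, every element of $Q$ that vanishes on $F'$ belongs to $Q'$. Hence
$$\dim(Q\cap Q')\ge\dim Q-\dim(Q|_{F'})\ge\dim Q-\dim(K|_{F'})+\dim(K|_F),$$
which is (A.5).

*Step 4: the process.* We enlarge $K$ and shrink $G$, starting from $K=0$ and $G=E$, until $PG\subseteq K$. At any time put
$$G_j=\{u\in G:h_ju\in K\},\qquad\delta_j=\dim G-\dim G_j=\dim\big((K+h_jG)/K\big).$$
The last expression shows that $\delta_j$ never increases.

First, while some $\delta_j\ge s$, name $h_j$ in full and add $h_jE$ to $K$. This happens at most $r/s\le s$ times and costs $O(sr\log2n)$ bits. Afterwards every $\delta_j<s$. Now repeat the following round.

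1. While some $j$ satisfies $\Phi(K,G_j)-\Phi(K,G)>s\delta_j$, replace $G$ by $G_j$.
2. Freeze $K$, $G$ and the numbers $\delta_j$, and set $K'=K$. While some $j$ satisfies $\dim((K'+h_jG)/K')>\delta_j/2$, *select* $j$ and add $h_jG$ to $K'$. Finally replace $K$ by $K'$.

Each round at least halves every $\delta_j$. After at most $\lceil\log_2s\rceil$ rounds, therefore, $PG\subseteq K$. Each selection raises $\dim K'$ by more than $\delta_j/2$, and has $\delta_j\geq1$. Summing over all selections in all rounds gives
$$\sum\delta_j\le2r. \tag{A.6}$$

The potential never decreases, and it rises by more than $s$ for each dimension that $G$ loses. By (A.4), $\dim G\ge2s-r/s\ge s$ throughout. Since $\delta_j<s$, the spaces $G$ and $G_j$ are nonzero. If $F$ is the zero set of one of them, then $\dim(E|_F)<2s$, and (G1) gives $\dim(U|_F)<2s$.

Such a set $F$ is determined by fewer than $2s$ of its indices. Indeed, choose indices whose evaluation functionals on $E$ form a basis for those of $F$. Then $F$ consists of all indices whose functionals lie in their span. Consequently $F$, and the restriction of any pattern to $F$, can each be named with $O(s\log2n)$ bits.

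*Step 5: the cost of a round.* Suppose $K$ has been described. Give the frozen space $G$ by a basis in $E$, using at most $4s^2$ parameters, and name $F(G)$. This describes $Q=Q(K,G)$.

For each selected $j$, give $\delta_j$ vectors of $E$ spanning the orthogonal complement of $G_j$ in $G$. This uses $2s\delta_j$ parameters. Name $F_j=F(G_j)$ and $h_j\mathbf 1_{F_j}$. We have then described $Q_j=Q(K,G_j)$, and also
$$R_j=Q_j\cap(Q\cap Q_j)^\perp.$$
By (A.5) and the stopping rule of instruction 1, $\dim R_j\le s\delta_j$.

Since $G_j$ vanishes on $F_j$, we have $h_j\mathbf 1_{F_j^c}\in Q_j$. So some $g_j\in R_j$ satisfies $h_j\mathbf 1_{F_j^c}-g_j\in Q$. Describe $g_j$ by naming at most $s\delta_j$ columns of the matrix for $R_j$ and giving their coefficients. Because $QG\subseteq K$,
$$K'=K+\sum_{j\text{ selected}}(h_j\mathbf 1_{F_j}+g_j)\,G.$$

Every term is obtained from the frozen $K$ and $G$ and the new data by a bounded number of subspace operations. A round thus multiplies the degree by $(2n)^{O(1)}$. A selection costs $O(s\delta_j)$ parameters and $O(s\delta_j\log2n)$ bits. By (A.6), all rounds together use $O(sr+s^2\log2s)=O(r^{3/2})$ parameters and $O(r^{3/2}\log2n)$ bits. The degree is $(2n)^{O(\log2r)}$.

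*Step 6: conclusion.* At the end $PG\subseteq K$. With $F=F(G)$, this gives
$$P\subseteq Q(K,G)+\operatorname{span}\{h_j\mathbf 1_F:j\le m\}.$$
By (A.4), at most $r$ columns of its matrix span $Q(K,G)$. Name these columns and the $m\le r$ restricted patterns, using $O(sr\log2n)$ bits. These are the at most $2r$ vectors required after (A.3). ∎

### A.4 Lower bounds

**Proof of Theorem 4.2(a).** Take the inputs $(e_k,e_l)\in\mathbb R^{q^2+q}$, with $k\in[q^2]$ and $l\in[q]$. Given labels $y(k,l)$, set
$$f=\sum_{j=1}^q\sum_{\varepsilon=\pm1}\varepsilon\Big[\sigma\big(2\varepsilon y(k,j)+\mathbf 1[l=j]\big)-\sigma\big(2\varepsilon y(k,j)\big)\Big].$$
Each pre-activation is a linear function of the input. The bracket equals $\mathbf 1[l=j]\,\mathbf 1[y(k,j)=\varepsilon]$, so $f=y$.

The activation patterns are $(1\pm y(k,j))/2$. Every parameter derivative is a pattern times a linear function. Hence $V$ lies in the span of the functions of $k$, the functions $\mathbf 1[l=l']$, and the functions $y(k,j)\mathbf 1[l=l']$. Its dimension is at most $q^2+q+q^2\le3q^2$. ∎

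**Proof of Theorem 4.2(b).** We combine bit extraction, as in [6], with a last layer that blocks the gradient. Take the inputs $(1,e_k,e_l,e_m)$ with $k,l\in[q]$ and $m\in[T]$. Every hidden layer contains a constant unit. It has weight $1$ from the previous constant unit and weight $0$ from all others. A nonnegative quantity $u$ is carried to the next layer as $\sigma(1+u)$.

Let $\tau(z)=3z-6\sigma(z-\frac12)$. Its inverse branches $z/3$ and $1-z/3$ map $(0,1)$ into $(0,\frac13)$ and $(\frac23,1)$ respectively. For each $(k,l)$ we can therefore choose $A_l(k)\in(0,1)$ such that, for every $s\le T$, the iterate $z_s=\tau^{s-1}(A_l(k))$ lies in $(0,\frac13)$ if $y(k,l,s)=-1$ and in $(\frac23,1)$ otherwise.

The first layer carries the indicators $\mathbf 1[m=s]$ and computes
$$h_j=\sigma\big(A_j(k)+2\cdot\mathbf 1[l=j]-2\big),\qquad j\in[q].$$
Then $z_1=\sum_jh_j$. If $L=2$, put $G=z_1$.

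If $L\ge3$, then for $s=1,\dots,T$, layer $s+1$ computes
$$\sigma(z_s-\tfrac12)\qquad\text{and}\qquad g_s=\sigma\big(z_s+2\cdot\mathbf 1[m=s]-2\big)=z_s\mathbf 1[m=s].$$
It also carries $z_s$, the indicators and $g_1+\dots+g_{s-1}$. Put $G=\sum_sg_s$, and carry it to layer $L-1$.

In both cases $G=z_m$ is a linear combination of the units of layer $L-1$. The last hidden layer and the output compute
$$f=\sigma(12G-5)-\sigma(12G-7)-1=y.$$

The two nonconstant units of the last layer have the same activation pattern $(1+y)/2$. Their contributions through $G$ therefore cancel in back-propagation. In every earlier layer, the backward signal is $y$ at the constant unit and zero at all other units.

Let $H$ be the span of the input coordinates and all units of layers $1,\dots,L-1$. Then
$$\dim H\le(1+2q+T)+q+2T\le7q.$$
All backward signals lie in $\operatorname{span}\{1,y\}$, and the units of the last layer lie in $H+yH$. Thus $V\subseteq H+yH$, which has dimension at most $14q$. ∎

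### A.5 Generalization and numerical rank

**Proof of Theorem 4.3.** For the analysis, give the fresh inputs their labels. Condition on the $n$ unordered pairs $\{(X_i,Y_i),(X_{n+i},Y_{n+i})\}$. The orders within the pairs remain independent and uniform.

For each $r\le2n$, use Theorem 4.1 to fix one cover on the $2n$ inputs for each $L\le r$, and one for all $L>r$ together. There are at most $6n^2$ covers. Each satisfies $\log|\mathcal C|\le CD_L(r)\log^2(2n)$.

For a member of a cover $\mathcal C$, let $e$ and $e'$ count its disagreements with the labels on the first and second halves. The sum $e+e'$ is fixed by the conditioning, and $e'-e$ is a sum of at most $e+e'$ independent signs. Put $\tau=\log(12n^2|\mathcal C|/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every member of every cover satisfies $e'-e\le\sqrt{2\tau(e+e')}$. This implies
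$$e'\le e+2\sqrt{\tau e}+2\tau.$$

Apply this to a member that covers $\theta$. Then $e\le n\hat e$, and $e'$ is at least the number of fresh points with $Yf_\theta(X)<0$.

Let $\pi=\mathbb P(Yf_\theta(X)<0)$. The fresh points are independent of $\theta$. So the Chernoff bound gives $\pi\le e'/n+\sqrt{2\pi\log(2/\delta)/n}$, except with probability $\delta/2$. Since $\tau\le Cn\Gamma$, solving for $\pi$ proves the theorem. ∎

**Proof of Proposition 4.1.** Here let $S=\{i:|f_\theta(x_i)|\ge1\}$, and assume it is nonempty. Put
$$\eta=n^2B^{L+2}\sqrt\lambda=(6rB)^{-(L+2)}.$$

Fix $0\le t\le L$. Since $\|N^{t+1}(x_i)\|\le B^{L+2}$, identity (2.1) gives $\|b^{t+1}(x_i)\|\ge B^{-(L+2)}$ on $S$. Let $\hat b_i$ be these backward signals normalized to unit length. As in Bang [4], choose signs that maximize the norm of $v=\sum_{i\in S}\pm\hat b_i$. Flipping one sign shows that $|\langle v,\hat b_i\rangle|\ge1$ for each $i$. Taking $\xi=v/\|v\|$ in the proof of Lemma 2.1 therefore gives $|\beta_t(i)|\ge1/(nB^{L+2})$ on $S$.

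The matrix $(\beta_t(i)O^t_\nu(x_i))_{i,\nu}$ is the Jacobian times a matrix with orthonormal columns. Its singular values after the $r$-th are thus at most $\sqrt{n\lambda}$. Restrict to the rows in $S$ and divide them by $\beta_t(i)$. There are at most $n$ singular values, so $(O^t_\nu(x_i))_{i\in S,\nu}$ is within Frobenius distance $\eta$ of a matrix of rank at most $r$.

We now use barycentric spanners [3]. Suppose finitely many vectors each lie within $\eta$ of a subspace of dimension at most $r$. Choose those whose projections form a basis of maximal volume for the span of the projections. By Cramer's rule, every vector of the family is within $(r+1)\eta\le2r\eta$ of a combination of the chosen ones with coefficients in $[-1,1]$.

For $t=0$, apply this to the inputs in $S$. It gives a space $Z$, spanned by at most $r$ of them, with $\operatorname{dist}(x_i,Z)\le2r\eta$ on $S$.

For $t\ge1$, let $d_\nu$ be the distance of $O^t_\nu|_S$ from the column space of the approximating matrix. Let $w_\nu$ be the incoming weight vector of unit $\nu$, and put
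$$m_\nu=\|w_\nu\|/B+d_\nu/\eta,\qquad\text{so that}\quad\sum_\nu m_\nu^2\le4.$$
Units with $m_\nu=0$ vanish and may be dropped. Each rescaled unit $O^t_\nu/m_\nu$ has incoming weights of norm at most $B$ and lies within $\eta$ of that column space. Keep at most $r$ rescaled units, chosen as above.

If $\|w\|\le B$, then $\sum_\nu|w_\nu'|m_\nu\le2B$, where $w'_\nu$ are the coordinates of $w$. So on $S$, the function $O^tw$ is within $4Br\eta$ of a combination of the kept units whose coefficients have $\ell_1$ norm at most $2Br$.

Build a narrow network from the kept units, using these combinations and projecting the first-layer weights onto $Z$. Let $\varepsilon_t$ be its largest error on $S$ in layer $t$. Then $\varepsilon_1\le2Br\eta$ and $\varepsilon_{t+1}\le2Br\varepsilon_t+4Br\eta$. Hence $\varepsilon_{L+1}\le(6Br)^{L+1}\eta<1$. The narrow network has the sign of $f_\theta$ on $S$, and its sign vector belongs to the cover constructed for Theorem 4.1(b). ∎
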